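# Exact penalty parameters of the sharp and classical augmented Lagrangians under a random tilt of the objective

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sharp augmented Lagrangian can be exact for a program on which the classical one is never exact. We study how much of this advantage survives when a small random linear term is added to the objective and the constraints are left unchanged. For programs over a polytope whose data have Lipschitz second derivatives, we prove that, outside an event of small probability, exactness of the sharp Lagrangian with parameter $R$ forces global quadratic growth of the classical one. The required penalty parameter is polynomial in $R$, the dimensions, the bounds on the data, the inverses of the noise level and of the failure probability, and the number of possible active sets. Hence equality constraints cost only a polynomial factor, and $q$ inequalities cost at most a further factor $2^{O(q)}$. A quadratic program shows that a factor $2^{\Omega(q)}$ can occur. No constraint qualification is assumed.

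**KEYWORDS**

Augmented Lagrangian; sharp augmented Lagrangian; quadratic growth; second-order sufficient optimality condition; smoothed analysis

**AMS CLASSIFICATION**

90C30; 90C31; 90C46

## 1. Introduction

An augmented Lagrangian method can work with a fixed penalty parameter only if that parameter is large enough, and large parameters make its subproblems hard to solve. One remedy is to replace the quadratic augmenting term by a norm. This gives the sharp augmented Lagrangian [2, Example 11.58], at the price of nonsmooth subproblems.

Fernández [1] proved that local quadratic growth of the classical augmented Lagrangian is equivalent to the second-order sufficient condition (SOSC). For the sharp one it is equivalent to a weaker condition, in which the multiplier may depend on the direction. His motivation was the expectation that the sharp Lagrangian keeps the penalty parameter bounded on a wide class of problems. Boundedness was later proved in [4] for two smoothed sharp methods, under linear independence of the constraint gradients and SOSC.

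The two conditions do differ (see [5]). For instance, minimize $-\|x\|^2$ subject to $x_1^2-x_2^2=0$ and $2x_1x_2=0$. The sharp Lagrangian with zero multiplier is $(r-1)\|x\|^2$, while the Hessian of the classical one at the origin always has negative trace. So no bound on the classical parameter in terms of the sharp one can hold for every objective.

We ask whether such a bound holds for most objectives. We subtract from the objective a linear term $\langle v,x\rangle$, called a tilt, with $v$ uniform in $[0,\sigma]^n$. The constraints are not perturbed, so any degeneracy in the model remains.

Our main result, Theorem 5.1, concerns global solutions of programs over a polytope whose data have Lipschitz second derivatives. Outside an event of probability $\delta$, if the sharp Lagrangian is exact with parameter $R$, then the classical one grows quadratically on the whole polytope with parameter

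$$r=2^{O(q)}\cdot\operatorname{poly}(R,n,m,M,D,1/\sigma,1/\delta).$$

Here $m$ counts the penalized constraints, $q$ counts all inequalities, $M$ bounds the derivatives and $D$ bounds the diameter. The factor $2^{O(q)}$ may be replaced by a power of the number of active sets that actually occur. In particular, the bound is polynomial for equality constrained programs with solutions interior to the polytope.

Theorem 5.2 shows that exponential dependence on $q$ cannot be avoided, even for quadratic programs. Thus, in this model, only inequalities can give the sharp Lagrangian a superpolynomial advantage, and they can make it exponential.

Generic optimality conditions go back to Spingarn and Rockafellar [6], who also perturb the constraints and apply Sard's theorem. Semialgebraic versions are given in [7,8], and [8] shows that the number of singular perturbations can be exponential. These results do not bound penalty parameters. Polynomial bounds in the sense of smoothed analysis [9] are known for the conditioning of linear programs [10] and of binary programs [11]. We know of no earlier bound of this kind for nonconvex continuous programs with fixed, possibly degenerate, constraints.

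The proof rests on an isolation lemma in which the growth term is the Bregman distance of an arbitrary convex Lipschitz function. It extends the isolation lemma of [12]. The idea of shifting the weights in favour of the winner comes from [13], and is related to the contact set arguments of [14, Chapter 3]. We apply the lemma to the nuclear norm of the constraint Jacobian. The lower bound uses the folding description of a parabola found in [15,16].

Section 2 fixes the notation. Section 3 proves the isolation lemma by means of an auxiliary problem. Section 4 obtains a second-order condition shared by all multipliers. Section 5 contains the two main theorems, Section 6 some related results, and Section 7 final comments.

## 2. Framework and notation

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. Let $\Omega$ be polyhedral, and let $Q=\mathbb R^l\times\mathbb R_+^{m-l}$, with polar cone $Q^\circ$. For $v\in\mathbb R^n$ consider

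$$\begin{aligned}&\text{minimize}&&f_v(x):=f(x)-\langle v,x\rangle\\&\text{subject to}&&g(x)\in Q^\circ,\quad x\in\Omega.\end{aligned}\tag{1}$$

We write $q$ for $m-l$ plus the number of linear inequalities describing $\Omega$.

The Lagrangian is $L(x,\mu)=f_v(x)+\langle\mu,g(x)\rangle$. At a feasible $\bar x$, the multiplier set $\mathcal M(\bar x)$ consists of those $\mu\in Q$ with $\langle\mu,g(\bar x)\rangle=0$ and $-\nabla_xL(\bar x,\mu)\in\mathcal N_\Omega(\bar x)$. SOSC holds for $\mu\in\mathcal M(\bar x)$ if $\langle\nabla^2_{xx}L(\bar x,\mu)u,u\rangle>0$ for every nonzero $u$ in the critical cone

$$\{u\in\mathcal T_\Omega(\bar x)\mid\langle f_v'(\bar x),u\rangle\le0,\ g'(\bar x)u\in\mathcal T_{Q^\circ}(g(\bar x))\}.$$

The sharp ($s=1$) and classical ($s=2$) augmented Lagrangians are

$$\bar L_s(x;\mu,r)=\inf\Big\{f_v(x)+\langle\mu,p\rangle+\frac rs\|p\|^s\ \Big|\ g(x)-p\in Q^\circ\Big\}.\tag{2}$$

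We call $\bar L_s(\cdot;\mu,r)$ *exact* at a feasible $\bar x$ if it is at least $f_v(\bar x)$ on $\Omega$. It is *locally exact* if this holds on $\Omega$ near $\bar x$. With $\Pi_Q$ the projection onto $Q$, we have

$$\bar L_1(x;0,R)=f_v(x)+R\|\Pi_Q(g(x))\|\ge\bar L_1(x;\mu,r)\quad\text{if }R\ge r+\|\mu\|.$$

So it suffices to consider the sharp Lagrangian with zero multiplier. We use two facts from [1].

- **(F1)** If $\bar L_1(\cdot;0,R)$ is locally exact at $\bar x$, some $\mu\in\mathcal M(\bar x)$ has $\|\mu\|\le R$ [1, Proposition 6.2(1)].
- **(F2)** If SOSC holds for $\mu$, then $\bar L_2(\cdot;\mu,r)$ grows quadratically on $\Omega$ near $\bar x$ for all large $r$ [1, Theorem 5.1(1)].

The *pattern* of a feasible point $x$ is the pair $(A,F)$, where $A=\{i\mid g_i(x)=0\}$ and $F$ is the face of $\Omega$ containing $x$ in its relative interior. There are at most $2^q$ patterns. Given one, fix $x_F\in F$, let $P$ be the orthogonal projection onto $(F-x_F)^\perp$, and collect the active constraints in the map

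$$c(x)=\big(g_A(x),\,P(x-x_F)\big).\tag{3}$$

Vectors carry the Euclidean norm, and linear and bilinear maps the operator norm. The nuclear norm of a matrix is $\|B\|_*=\max_{\|U\|\le1}\langle U,B\rangle$. For the quantitative results we assume the following.

**(H)** The set $\Omega$ is a nonempty polytope of diameter at most $D$. On $\Omega_1=\Omega+B(0,1)$, the maps $f',g',f'',g''$ are bounded by $M\ge1$, and $f'',g''$ are $M$-Lipschitz.

Probabilities refer to $v$ uniform in $[0,\sigma]^n$, where $0<\sigma\le1$. Given $R\ge1$, $N\ge1$ and $0<\delta<1$, set

$$K=\max\{10R,\ n+m,\ M,\ D,\ N,\ 1/\sigma,\ 1/\delta\}.\tag{4}$$

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le K^Cb$ for an absolute constant $C$. In Section 4, $O(b)$ denotes a vector of norm $\lesssim b$.

## 3. Auxiliary problem

We first show that, for most tilts, a minimizer remains optimal after a small multiple of any prescribed Bregman distance is subtracted from the objective.

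**Lemma 3.1.** *Let $X\subset\mathbb R^n$ be nonempty and compact, let $\phi:X\to\mathbb R$ be continuous, and let $W:\mathbb R^n\to\mathbb R$ be convex and $\kappa$-Lipschitz, $\kappa>0$. For $0<\beta<1$ put $\varepsilon=\beta\sigma/(2n\kappa)$. With probability at least $1-\beta$, the function $\phi_v=\phi-\langle v,\cdot\rangle$ has a unique minimizer $\bar x$ on $X$, and for some $\xi\in\partial W(\bar x)$,*

$$\phi_v(x)\ge\phi_v(\bar x)+\varepsilon\big(W(x)-W(\bar x)-\langle\xi,x-\bar x\rangle\big)\qquad\forall x\in X.\tag{5}$$

**Proof.** Suppose first that $X$ is finite, and choose $\xi_y\in\partial W(y)$ for each $y\in X$. For $w\in S=[\varepsilon\kappa,\sigma-\varepsilon\kappa]^n$ consider the auxiliary problem

$$\text{minimize}\quad\phi(x)-\varepsilon W(x)-\langle w,x\rangle\quad\text{subject to}\quad x\in X.$$

Let $S_y$ be the set of $w\in S$ for which $y$ is a solution. These sets cover $S$.

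If $w\in S_y$, then $v=w+\varepsilon\xi_y$ lies in $[0,\sigma]^n$, and the optimality of $y$ is precisely (5) with $\bar x=y$ and $\xi=\xi_y$. In particular, $y$ minimizes $\phi_v$. So for $y\ne y'$ the translates $S_y+\varepsilon\xi_y$ and $S_{y'}+\varepsilon\xi_{y'}$ meet only inside a hyperplane. The union of all the translates therefore has volume at least

$$\operatorname{vol}S=(1-\beta/n)^n\sigma^n\ge(1-\beta)\sigma^n.$$

For general $X$, take increasing finite sets $X_k$ whose union is dense in $X$. With probability at least $1-\beta$, inequality (5) holds on $X_k$, for some pair $(\bar x_k,\xi_k)$, for infinitely many $k$. Any cluster point of these pairs satisfies (5) on $X$.

Finally, every minimizer of $\phi_v$ is a subgradient of the convex function $v\mapsto-\min_X\phi_v$. Hence the minimizer is unique for almost every $v$. □

A convex Lipschitz function on $\Omega_1$ extends to one on $\mathbb R^n$ with the same constant. We may thus use the lemma for functions $W$ given only on $\Omega_1$.

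Until the end of Section 4 we assume (H) and fix a pattern $(A,F)$, with its map $c$. Let $E$ be the set of $v\in[0,\sigma]^n$ for which $\bar L_1(\cdot;0,R)$ is exact at some point $x_v$ with this pattern. We shall remove from $E$ three sets, each contained in an event of probability at most $K^{-3}$.

**Proposition 3.2.** *There are $\gamma\in(0,1]$ with $\gamma\gtrsim1$ and a set $E_1\subset E$, omitting probability at most $K^{-3}$, such that for $v\in E_1$,*

$$\bar L_1(x;0,R)\ge f_v(x_v)+\gamma\big(\|x-x_v\|^2+\|c(x)\|\big)\qquad\forall x\in\Omega.\tag{6}$$

**Proof.** For $k\ge1$ let

$$W_k(x)=\sqrt{\|c(x)\|^2+k^{-2}}+(M+1)\|x-x_F\|^2.$$

The square root is the maximum of $\langle\zeta,c(x)\rangle+k^{-1}\sqrt{1-\|\zeta\|^2}$ over $\|\zeta\|\le1$. Since $\|c''\|\le M$, the function $W_k$ is convex on $\Omega_1$. The $W_k$ have a common Lipschitz constant $\kappa\lesssim1$.

Apply Lemma 3.1 on $\Omega$ with $\phi=f+R\|\Pi_Q(g)\|$, $W=W_k$ and $\beta=K^{-3}$. With probability at least $1-K^{-3}$, its conclusion holds for infinitely many $k$. If also $v\in E$, the unique minimizer is $x_v$. As $c(x_v)=0$, the square root has zero gradient there. The bracket in (5) is therefore at least $\|c(x)\|-1/k+\|x-x_v\|^2$. Letting $k\to\infty$ gives (6). □

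For $v,w\in E_1$, inequality (6) for the tilt $w$ at the feasible point $x_v$ reads

$$f(x_w)+\langle w,x_v-x_w\rangle\le f(x_v)-\gamma\|x_v-x_w\|^2.\tag{7}$$

Exchanging $v$ and $w$ and adding, we obtain

$$\|x_w-x_v\|\le\|w-v\|/(2\gamma).\tag{8}$$

To each $\mu\in\mathcal M(x_v)$ we associate $\lambda=(\mu_A,\nu)$, where $\nu=-\nabla_xL(x_v,\mu)\in\mathcal N_\Omega(x_v)$. Since $P\nu=\nu$,

$$v=f'(x_v)+c'(x_v)^\top\lambda.\tag{9}$$

If $\|\mu\|\le K$, then $\|\lambda\|\lesssim1$. By (F1), such a vector exists for each $v\in E_1$. We fix one and call it $\lambda_v$.

## 4. A second-order condition common to all multipliers

The two second-order conditions differ because a change of multiplier can change the curvature of the Lagrangian along critical directions. The next lemma shows that, for most tilts, this effect is absent, and is small in directions that are nearly null.

**Lemma 4.1.** *There is $E_2\subset E_1$, omitting probability at most $K^{-3}$, with the following property. Let $v\in E_2$, $J=c'(x_v)$ and $0\le\tau\le1$. If $\zeta,e,e'$ have norm at most one and $\|J^\top\zeta\|,\|Je\|,\|Je'\|\le\tau$, then*

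$$|\langle\zeta,c''(x_v)[e,e']\rangle|\lesssim\sqrt\tau.\tag{10}$$

**Proof.** Assume $E_1\ne\emptyset$. We first replace the sharp Lagrangian by a function that is not affected by nearly active constraints. Define the finite convex function

$$\psi(x)=\sup_{w\in E_1}\{f(x_w)+\langle w,x-x_w\rangle\}.$$

Let $v\in E_1$ and $J=c'(x_v)$. By (7), $\psi(x_v)=f(x_v)$, and for every $d$,

$$0\le\psi(x_v+d)-\psi(x_v)-\langle v,d\rangle\le\sup_{w\in E_1}\{\langle w-v,d\rangle-\gamma\|x_w-x_v\|^2\}.$$

From (9),

$$w-v=f'(x_w)-f'(x_v)+(c'(x_w)-J)^\top\lambda_w+J^\top(\lambda_w-\lambda_v),$$

so $|\langle w-v,d\rangle|\lesssim\|x_w-x_v\|\|d\|+\|Jd\|$. It follows that

$$0\le\psi(x_v+d)-\psi(x_v)-\langle v,d\rangle\lesssim\|d\|^2+\|Jd\|.\tag{11}$$

In particular, $x_v$ minimizes $\psi-\langle v,\cdot\rangle$.

Now put $W(x)=\|c'(x)\|_*+nM\|x-x_F\|^2$. For $\|U\|\le1$, the function $\langle U,c'(\cdot)\rangle$ has an $nM$-Lipschitz gradient on $\Omega_1$. Hence $W$ is convex on $\Omega_1$, with Lipschitz constant $\lesssim1$.

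Apply Lemma 3.1 on $\Omega_1$ to $\psi$ and $W$, with $\beta=K^{-3}$. Let $E_2$ consist of those $v\in E_1$ for which its conclusion holds. For $v\in E_2$ and $\|d\|\le1$, add (5) at the two points $x_v\pm d$ and use (11). With $B=c''(x_v)[d,\cdot]$ we have $c'(x_v\pm d)=J\pm B+O(\|d\|^2)$, and so

$$\|J+B\|_*+\|J-B\|_*-2\|J\|_*\lesssim\|d\|^2+\|Jd\|.\tag{12}$$

We next bound the left side from below. For unit vectors $\zeta,e$, let $J_0=(I-\zeta\zeta^\top)J(I-ee^\top)$. Then

$$\|J-J_0\|_*\le\|J^\top\zeta\|+\|Je\|.$$

Let $U$ be obtained from $J_0$ by replacing each nonzero singular value by one. Since $J_0e=0$ and $J_0^\top\zeta=0$, we have $\|U\pm\zeta e^\top\|\le1$. Pair $J_0+B$ with one of these two matrices and $J_0-B$ with the other. This gives

$$\|J_0+B\|_*+\|J_0-B\|_*\ge2\|J_0\|_*+2|\langle\zeta,Be\rangle|.$$

Combining the last two inequalities with (12),

$$|\langle\zeta,c''(x_v)[d,e]\rangle|\lesssim\|d\|^2+\|Jd\|+\|J^\top\zeta\|+\|Je\|.$$

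By scaling, this also holds when $\zeta$ and $e$ have norm at most one. Taking $d=\sqrt\tau\,e'$ proves (10) for $\tau>0$. The case $\tau=0$ follows by a limit. □

By scaling again, (10) remains true if the three vectors have norm $\lesssim1$ and their images have norm $\lesssim\tau$.

The Jacobian $c'(x_v)$ may be rank deficient for every tilt. We now show that its nonzero singular values are nevertheless rarely small.

**Lemma 4.2.** *There are $\eta_0\gtrsim1$ and $E_3\subset E_2$, omitting probability at most $K^{-3}$, such that for $v\in E_3$ the matrix $c'(x_v)$ has no singular value in $(0,\eta_0]$.*

**Proof.** For $0<\eta\le K^{-3}$, let $Z_\eta$ be the set of $v\in E_2$ for which the least nonzero singular value of $c'(x_v)$ lies in $(\eta/2,\eta]$. Put $t=\eta^{3/4}$ and $\theta=\eta^{2/3}$, so that $\eta\le t\le\theta$. We show that $Z_\eta$ meets each cube of side $t$ in a thin slab.

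Fix $v\in Z_\eta$ in such a cube, and let $w\in Z_\eta$ be any point of the same cube. Write $J=c'(x_v)$, $G=c''(x_v)$ and $d=x_w-x_v$. By (8), $\|d\|\lesssim t$. Since $c(x_v)=c(x_w)=0$,

$$Jd=-\tfrac12G[d,d]+O(t^3),$$

and in particular $\|Jd\|\lesssim t^2$.

Let $\Pi$ project onto the span of the eigenvectors of $JJ^\top$ with eigenvalues at most $\theta^2$. Lemma 4.1, with $e=e'=d/t$ and $\tau=\theta$, gives $\|\Pi Jd\|\lesssim t^2\sqrt\theta$. Treating the singular values below and above $\theta$ separately,

$$\operatorname{dist}(d,\ker J)\le\frac{2\|\Pi Jd\|}{\eta}+\frac{\|Jd\|}{\theta}\lesssim t^2\eta^{-2/3}=t\eta^{1/12}.\tag{13}$$

Let $H$ be the Hessian of $f+\langle\lambda_v,c\rangle$ at $x_v$, and let $\zeta=\lambda_w-\lambda_v$. By (9),

$$w-v=Hd+G[d,\cdot]^\top\zeta+J^\top\zeta+O(t^2).\tag{14}$$

In particular, $\|J^\top\zeta\|\lesssim t$.

Consider the space spanned by $\ker J$ and a right singular vector for the least nonzero singular value. Its dimension exceeds that of $H(\ker J)$. So it contains a unit vector $y$ orthogonal to $H(\ker J)$. This vector does not depend on $w$, and $\|Jy\|\le\eta$.

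Take the inner product of (14) with $y$. Estimate the first term by (13), and the second by Lemma 4.1 with $e=d/t$, $e'=y$ and $\tau=t$. We get

$$|\langle w-v,y\rangle|\lesssim t\eta^{1/12}+t^{3/2}+\eta+t^2\lesssim t\eta^{1/12}.$$

Some coordinate of $y$ has modulus at least $n^{-1/2}$. This slab therefore fills a fraction $\lesssim\eta^{1/12}$ of the cube.

As $t\le\sigma/n$, we can cover $[0,\sigma]^n$ by cubes of side $t$ with total volume at most $3\sigma^n$. So $Z_\eta$ lies in an event of probability $\lesssim\eta^{1/12}$. Sum over $\eta=2^{-j}\eta_0$, $j\ge0$, and take $\eta_0=K^{-C}$ with $C$ large. □

**Proposition 4.3.** *There is $\tau\in(0,1]$, $\tau\gtrsim1$, with the following property. Let $v\in E_3$, let $\mu\in\mathcal M(x_v)$ satisfy $\|\mu\|\le K$, and let $\lambda$ be associated with $\mu$ as in (9). Then the Hessian $H$ of $\mathcal L=f_v+\langle\lambda,c\rangle$ at $x_v$ satisfies*

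$$\langle Hd,d\rangle\ge\gamma\|d\|^2\quad\text{whenever}\quad\|c'(x_v)d\|\le\tau\|d\|.\tag{15}$$

**Proof.** Let $J=c'(x_v)$ and $e\in\ker J$. By Lemma 4.1 with $\tau=0$, the vector $c''(x_v)[e,e]$ is orthogonal to $\ker J^\top$. So we can choose $z$ with $Jz=-\frac12c''(x_v)[e,e]$.

The curve $x(t)=x_v+te+t^2z$ satisfies $c(x(t))=o(t^2)$. It stays in $F$ for small $t$, because $Pe=Pz=0$. The constraints outside $A$ remain inactive. Hence

$$\bar L_1(x(t);0,R)=\mathcal L(x(t))+o(t^2).$$

Since $\mathcal L'(x_v)=0$, inequality (6) yields $\langle He,e\rangle\ge2\gamma\|e\|^2$.

If $\|Jd\|\le\tau\|d\|$, Lemma 4.2 gives $\operatorname{dist}(d,\ker J)\le(\tau/\eta_0)\|d\|$. Since $\|H\|\lesssim1$, we obtain (15) for $\tau=K^{-C}$ with $C$ large. □

## 5. Sufficient and necessary penalty parameters

We can now pass from exactness of the sharp Lagrangian to quadratic growth of the classical one.

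**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Assume (H), let $\mathcal P$ be a family of at most $N$ patterns, and define $K$ by (4). For all tilts outside an event of probability at most $\delta$, if $\bar L_1(\cdot;0,R)$ is exact at a point $\bar x$ whose pattern is in $\mathcal P$, then:*

1. *Some $\mu\in\mathcal M(\bar x)$ has $\|\mu\|\le R$. For every $\mu\in\mathcal M(\bar x)$ with $\|\mu\|\le K$ and every $r\ge K^C$,*
$$\bar L_2(x;\mu,r)\ge f_v(\bar x)+K^{-C}\|x-\bar x\|^2\qquad\forall x\in\Omega.\tag{16}$$
2. *Every nonzero singular value of the Jacobian $c'(\bar x)$ of the active constraints is at least $K^{-C}$.*

*One may always take for $\mathcal P$ the family of all patterns, with $N=2^q$. If $l=m$, the choice $N=1$ covers all solutions in the interior of $\Omega$.*

**Proof.** Apply Sections 3 and 4 to each pattern in $\mathcal P$. The omitted tilts lie in an event of probability at most $3NK^{-3}\le\delta$. We may therefore assume that $v\in E_3$ and $\bar x=x_v$. Item 2 is Lemma 4.2, and the first claim of item 1 is (F1).

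To prove (16), take $\mu,\lambda,\mathcal L,H,\tau$ as in Proposition 4.3, and let $J=c'(\bar x)$. Let $x\in\Omega$ and $d=x-\bar x$, and let $p$ satisfy $g(x)-p\in Q^\circ$. By (2), it suffices to show that

$$\Gamma:=f_v(x)+\langle\mu,p\rangle+\tfrac r2\|p\|^2-f_v(\bar x)\ge\tfrac\gamma4\|d\|^2.$$

We have two lower bounds for $\Gamma$. Since $\|\Pi_Q(g(x))\|\le\|p\|$, inequality (6) gives

$$\Gamma\ge\gamma\|d\|^2+\gamma\|c(x)\|-2K\|p\|+\tfrac r2\|p\|^2.\tag{17}$$

Since $\mu\in Q$ and $\langle\nu,d\rangle\le0$, we have $\langle\mu,p\rangle\ge\langle\mu,g(x)\rangle\ge\langle\lambda,c(x)\rangle$. Thus

$$\Gamma\ge\mathcal L(x)-\mathcal L(\bar x)+\tfrac r2\|p\|^2.\tag{18}$$

By (H), there is $\rho\gtrsim1$ such that $\|d\|\le\rho$ implies

$$\mathcal L(x)-\mathcal L(\bar x)\ge\tfrac12\langle Hd,d\rangle-\tfrac\gamma4\|d\|^2,\qquad\|c(x)-Jd\|\le\tfrac\tau2\|d\|.$$

There are three cases.

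*Case 1: $\|d\|>\rho$.* By (17), $\Gamma\ge\gamma\|d\|^2-2K^2/r$. This suffices for $r\ge3K^2/(\gamma\rho^2)$.

*Case 2: $\|d\|\le\rho$ and $\|Jd\|\le\tau\|d\|$.* Here (15) and (18) give $\Gamma\ge\frac\gamma4\|d\|^2$.

*Case 3: $\|d\|\le\rho$ and $\|Jd\|>\tau\|d\|$.* Now $\|c(x)\|\ge\frac\tau2\|d\|$. If $2K\|p\|\le\gamma\|c(x)\|$, then (17) gives the claim. Otherwise $\|p\|\ge\gamma\tau\|d\|/(4K)$, and (18) gives

$$\Gamma\ge\Big(\frac{r\gamma^2\tau^2}{32K^2}-\frac{\|H\|}2-\frac\gamma4\Big)\|d\|^2.$$

In all cases the claim holds for $r\ge K^C$ with $C$ large. □

The only regularity used is exactness for the tilt at hand. It holds for all tilts if, for example, the distance from any $x\in\Omega$ to the nonempty feasible set is at most $\kappa\|\Pi_Q(g(x))\|$. Any $R\ge\kappa(M+\sqrt n)$ then works.

We now show that the dependence on $q$ has the right form.

**Theorem 5.2.** *For each integer $k\ge12$ there is a problem (1) with quadratic objective, linear inequality constraints and a box $\Omega$, having $n=k+1$, $m=2k$, $q=4k+2$, and $M,D$ polynomial in $k$, such that for $\sigma=1$:*

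1. *For every tilt, $\bar L_1(\cdot;0,4\sqrt k)$ is exact at every solution.*
2. *With probability at least $1-1/k$, there are no $\mu\in\mathbb R^m$ and $r\le2^{k-2}$ for which $\bar L_2(\cdot;\mu,r)$ is locally exact at a solution.*

**Proof.** Let $x=(x_0,\dots,x_k)\in\Omega=[0,1]\times[-1,1]^k$. Write $z_0=x_0$ and $z_i=k^2x_i$ for $i\ge1$. Take

$$f(x)=\tfrac14z_0(1-z_0)+\tfrac12z_0-\sum_{i=1}^kz_i,$$

and impose at each level $i=1,\dots,k$ the two constraints

$$z_i-\tfrac12z_{i-1}\le0,\qquad z_i-\tfrac12(4^{1-i}-z_{i-1})\le0.\tag{19}$$

In $f_v$ the coefficient of $z_i$, $i\ge1$, is $-w_i$, where $w_i=1+v_i/k^2\in[1,1+k^{-2}]$.

*Exactness of the sharp Lagrangian.* Let $T_i(y)=\frac12\min\{y,4^{1-i}-y\}$. Given a point of $\Omega$, define $z_0'=z_0$ and $z_i'=\min\{z_i,T_i(z_{i-1}')\}$. The new point satisfies (19), and lies in $\Omega$ because $T_i(y)\ge-|y|/2$. Moreover,

$$0\le z_i-z_i'\le\max\{0,z_i-T_i(z_{i-1})\}+\tfrac12(z_{i-1}-z_{i-1}').$$

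Summing gives $\sum_i(z_i-z_i')\le2\sqrt k\,\|\Pi_Q(g(x))\|$. Since $w_i\le2$, item 1 follows.

*Optimality conditions.* Let $\bar x$ be a solution, with coordinates $z_i$. By (19), $z_i\le4^{-i}$. If $z_i=-k^2$ for some $i$, then $f_v(\bar x)>0=f_v(0)$, although $0$ is feasible. So the bounds on $x_1,\dots,x_k$ are inactive.

The constraints are linear, so there are multipliers $a_i,b_i\ge0$ for (19). Put $d_i=a_i-b_i$ and $d_{k+1}=0$. Stationarity in $z_i$ reads

$$a_i+b_i=w_i+\tfrac12d_{i+1}.\tag{20}$$

The derivative of the Lagrangian in $z_0$ is $\beta=\frac34-\frac12z_0-v_0-\frac12d_1$.

Suppose $z_j=4^{-j}$ for some $0\le j<k$. Then $z_i\le0$ for all $i>j$. Complementarity gives $a_{j+1}=0$, and $b_i=0$ for $i\ge j+2$. By (20),

$$-\tfrac12d_{j+1}=\sum_{i>j}2^{j-i}w_i\ge1-2^{j-k}.\tag{21}$$

This also holds trivially for $j=k$.

If $z_0=1$, then (21) gives $\beta>0$. If $z_0=0$, all $b_i$ vanish, so $\frac12d_1\ge1-2^{-k}$ and $\beta<0$. Both contradict optimality. Hence $\bar x$ is interior to $\Omega$, and $\beta=0$.

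*A direction of negative curvature.* Let $j$ be the first level at which the number of active constraints is not one, with $j=k+1$ if there is none. In the coordinates $z$, define a direction $e$ by

$$e_0=1,\qquad e_i=\pm\tfrac12e_{i-1}\quad(1\le i<j),\qquad e_i=0\quad(i\ge j).$$

The signs are chosen to keep the active constraint of each level $i<j$ active. The second derivative of $f_v$ along $e$ is $-\frac12$.

If $j=k+1$, or if level $j$ has no active constraint, then $\bar x\pm te$ is feasible for small $t$. This contradicts optimality. So $j\le k$, and both constraints of level $j$ are active.

Let $p$ be the derivative of $g$ along $e$ in these two components, and zero in the others. Then $\|p\|^2=2\cdot4^{-j}$, and $g(\bar x+te)-tp\in Q^\circ$ for small $|t|$. By (2), for every $\mu$,

$$\bar L_2(\bar x+te;\mu,r)+\bar L_2(\bar x-te;\mu,r)\le2f_v(\bar x)+t^2\big(2r\,4^{-j}-\tfrac12\big).$$

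Local exactness therefore requires $r\ge4^{j-1}$. It remains to show that $j>k/2$ with probability at least $1-1/k$.

*The probability estimate.* Fix $v_1,\dots,v_k$, a value of $j$, and one of the $2^{j-1}$ choices of active constraints at the levels below $j$. Since $z_{j-1}=\frac12\,4^{1-j}$, this choice determines $z_0$. By (20), it also determines $d_1$ up to the term $\pm2^{1-j}d_j$. As $z_j=4^{-j}$, relations (20) and (21) give

$$|d_j|\le a_j+b_j\le k^{-2}+2^{j-k}.$$

The equation $\beta=0$ thus confines $v_0$ to an interval of length $2^{1-j}(k^{-2}+2^{j-k})$. Sum over the choices and over $j\le k/2$. The probability that some solution has $j\le k/2$ is at most $\frac1{2k}+2^{1-k/2}\le\frac1k$. □

The Lipschitz constant of the second derivatives cannot be dropped from Theorem 5.1, even for a single equality constraint.

**Example 5.3.** Let $0<\eta\le1$, $\sigma=1$, $\Omega=[-3,3]$, $l=m=1$, and

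$$f(x)=\tfrac12x^2-\eta^2\sin^2(x/\eta),\qquad g(x)=\eta^2\sin(x/\eta).$$

The first and second derivatives are bounded independently of $\eta$. The solutions are the points of $\pi\eta\mathbb Z$ nearest to $v$.

Let $a$ and $b$ be the distances of $v$ and $x$ to this lattice. Then $\frac12(x-v)^2\ge\frac12a^2-ab$, where $a\le\pi\eta/2$ and $|g(x)|\ge2\eta b/\pi$. Also $\eta^2\sin^2(x/\eta)\le|g(x)|$. So $\bar L_1(\cdot;0,4)$ is exact for every tilt.

On the other hand, the second derivative of $\bar L_2(\cdot;\mu,r)$ at a solution is $r\eta^2-1$. Local exactness requires $r\ge\eta^{-2}$.

## 6. Related results

### 6.1. Solutions with no nearly active constraint

The exponential loss can occur only when some inactive inequality is very close to being active. Normalize the inequalities describing $\Omega$ to have unit normals. Call a feasible point *$\alpha$-separated* if every inactive inequality, including those of $\Omega$, has slack at least $\alpha$.

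**Corollary 6.1.** *Assume (H), let $0<\alpha\le1$, and put $N=1/\alpha$ in (4). Then Theorem 5.1 holds, with a larger absolute constant $C$, when the condition on the pattern of $\bar x$ is replaced by the condition that $\bar x$ is $\alpha$-separated.*

**Proof.** Apply Lemma 3.1 to the sharp Lagrangian, with $\beta=\delta/2$ and $W$ the squared distance to a point of $\Omega$. As in (8), on an event of probability at least $1-\delta/2$ the minimizer is a Lipschitz function of $v$, with constant $\lesssim1$.

Two $\alpha$-separated points at distance less than $\alpha/M$ have the same pattern. So we can split $[0,\sigma]^n$ into equal cubes of side $\gtrsim1$ such that, within each cube and on this event, all $\alpha$-separated minimizers share one pattern.

Apply Theorem 5.1 on each cube with that single pattern and failure probability $\delta/2$. The corner of the cube is absorbed into $f$, and $M$ may be replaced by $2K$. □

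### 6.2. The method of multipliers with a fixed parameter

For equality constraints, the polynomial parameter also suffices for the classical method itself.

**Corollary 6.2.** *Assume (H), let $l=m$, and put $N=1$ in (4). There is an absolute constant $C'$ such that the following holds outside an event of probability at most $\delta$. Suppose $\bar L_1(\cdot;0,R)$ is exact at $\bar x$, and $B(\bar x,1/K)\subset\Omega$. For any fixed $r\ge K^{C'}$, the iteration*

$$x^{k+1}\in\operatorname*{argmin}_{x\in\Omega}\bar L_2(x;\mu^k,r),\qquad\mu^{k+1}=\mu^k+rg(x^{k+1}),\qquad\mu^0=0,$$

*satisfies $\operatorname{dist}(\mu^k,\mathcal M(\bar x))\le2^{-k}R$ and $\|x^{k+1}-\bar x\|\le2^{-k}$ for all $k\ge0$.*

**Proof.** Use Theorem 5.1 with the pattern $(\{1,\dots,m\},\Omega)$. Let $\bar\mu^k$ be the projection of $\mu^k$ onto the affine set $\mathcal M(\bar x)$, and let $\epsilon_k=\|\mu^k-\bar\mu^k\|$. We show by induction that $\epsilon_k\le2^{-k}R$ and $\|\mu^k\|\le8R(1-2^{-k})$. Both hold for $k=0$.

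These bounds give $\|\bar\mu^k\|\le K$. Compare $\bar L_2(x^{k+1};\mu^k,r)\le f_v(\bar x)$ with (16) for $\bar\mu^k$ and the parameter $K^C\le r/2$. We obtain

$$K^{-C}\|x^{k+1}-\bar x\|^2+\tfrac r4\|g(x^{k+1})\|^2\le\epsilon_k\|g(x^{k+1})\|.$$

Hence $\|\mu^{k+1}-\mu^k\|\le4\epsilon_k$ and $\|x^{k+1}-\bar x\|\lesssim\epsilon_k/\sqrt r$.

For $C'$ large, this gives the primal bound and shows that $x^{k+1}$ is interior to $\Omega$. Thus $\nabla_xL(x^{k+1},\mu^{k+1})=0$. By item 2 of Theorem 5.1,

$$\epsilon_{k+1}\lesssim\|\nabla_xL(\bar x,\mu^{k+1})\|\lesssim\|x^{k+1}-\bar x\|\lesssim\epsilon_k/\sqrt r.$$

So $\epsilon_{k+1}\le\epsilon_k/2$ for $C'$ large. □

### 6.3. Local minimizers

If no bound on the parameter is required, (H) can be dropped and all local minimizers can be treated at once.

**Proposition 6.3.** *Let $f,g$ be twice continuously differentiable and $\Omega$ polyhedral. For almost every $v\in\mathbb R^n$ and every local minimizer $\bar x$ of (1), SOSC holds for every $\mu\in\mathcal M(\bar x)$. For such $v$ and $\bar x$, the following are equivalent:*

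1. *$\mathcal M(\bar x)\ne\emptyset$.*
2. *Some $\bar L_1(\cdot;\mu,r)$ is locally exact at $\bar x$.*
3. *Some $\bar L_2(\cdot;\mu,r)$ is locally exact at $\bar x$, with quadratic growth.*

**Proof.** Include the inequalities of $\Omega$ in $g$. This changes neither the critical cone nor the Hessians.

For $B\subset A$, let $X_A$ be the set of feasible points with active set $A$. Let $S_B$ be the $C^2$ manifold on which $g_B=0$ and $g_B'$ has full row rank. The map

$$\Phi_B:S_B\times\mathbb R^B\to\mathbb R^n,\qquad\Phi_B(x,\lambda)=f'(x)+g_B'(x)^\top\lambda,$$

is $C^1$ between manifolds of dimension $n$. So its critical values form a null set, and it maps null sets to null sets.

Let $Z_{A,B}$ consist of the points of $X_A\cap S_B$ that are not density points of this set in $S_B$. It is null in $S_B$. Exclude, for all $A$ and $B$, the critical values of $\Phi_B$ and the set $\Phi_B(Z_{A,B}\times\mathbb R^B)$.

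For a remaining $v$, let $\bar x\in X_A$ be a local minimizer with $\mathcal M(\bar x)\ne\emptyset$. Choose a multiplier $\lambda$ with minimal support $B$. Then $\bar x\in S_B$, and the critical cone lies in $T=\ker g_B'(\bar x)$. Since $v$ is a regular value of $\Phi_B$, the form $\nabla^2_{xx}L(\bar x,\lambda)$ is nondegenerate on $T$.

As $\bar x$ is a density point, each unit vector $e\in T$ is a limit of $(x^k-\bar x)/\|x^k-\bar x\|$ with $x^k\to\bar x$ in $X_A\cap S_B$. For every multiplier $\mu$ we have $L(\cdot,\mu)=f_v$ on $X_A$. Therefore

$$\langle\nabla^2_{xx}L(\bar x,\mu)e,e\rangle=2\lim_{k\to\infty}\frac{f_v(x^k)-f_v(\bar x)}{\|x^k-\bar x\|^2}\ge0.$$

The form on $T$ is thus independent of $\mu$, positive semidefinite and nondegenerate. This proves SOSC.

Now 1 implies 3 by (F2), and 2 implies 1 by (F1). For 3 implies 2, take $p=\Pi_Q(g(x))$ in (2). This shows that $\bar L_2(x;\mu,r)\le\bar L_1(x;0,\|\mu\|+1)$ near $\bar x$. □

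Thus SOSC, the assumption behind the local convergence theory in [3], holds for almost every tilt at all local minimizers that have multipliers, however degenerate the constraints are.

## 7. Concluding remarks

For almost every tilt, the sharp and classical augmented Lagrangians can be made locally exact at the same local minimizers. What separates them is the size of the penalty parameter. Under (H), and outside an event of small probability, the classical parameter at a global solution is polynomial in the sharp one, in the number of active patterns and in the other quantities in (4). The loss can be exponential in the number of inequalities.

We have not optimized the exponent $C$, and our bounds say nothing about the cost of solving the subproblems globally. Theorem 5.2 uses unperturbed right-hand sides. We have not determined whether the bound of Theorem 5.1 becomes polynomial in $q$ when the right-hand sides of all inequalities are also random.
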